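# Grasp Capacity in Robot Manipulation Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot translates in the plane among $n$ movable objects and can carry any $m$ or fewer of those it touches. This paper asks when a larger capacity $m$ makes more tasks solvable. The robot and the objects are semi-algebraic topological disks. Objects may touch the robot but not each other or the obstacles, and a task starts and ends without contact. Under these assumptions a strictly convex robot never needs to carry more than two objects at a time. Two are sometimes necessary, and one suffices if the objects are convex. For a robot with a straight edge, every increase of $m$ makes new tasks solvable. We determine which robots admit a finite bound, apart from a borderline case in which a concave boundary arc is a translate of a convex one. The bound of two fails for a ball in space.

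## I. Introduction

Motion planning among movable objects goes back to Wilfong [1], and its formulation through transit and transfer paths to Alami, Siméon and Laumond [2]. Its basic tool is the *reduction property*: a motion in which an object slides along the robot can be replaced by finitely many rigid transfers and regrasps. For one object this was established in [3], and it underlies the planner of [4].

Vendittelli, Laumond and Mishra [5] consider $n$ objects, of which at most $m$ can be carried together. They approach the reduction property for $p\le m$ simultaneous contacts through stratified controllability [6], using motions that carry all $p$ objects. When $m<n$, they delete the nodes with more than $m$ contacts from their manipulation graph. Their concern, as in [7], [8], is decidability. A prior question is left unasked: which robots gain anything from carrying several objects?

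We answer it for objects that stay clear of each other and of the obstacles, and for tasks that start and end without contact. For a translating planar robot the results are these.

- If the robot is strictly convex, capacity 2 solves every solvable task, and capacity 1 does not. For convex objects capacity 1 is enough.
- If no object can grip the robot, the capacity needed in the worst case is exactly the largest number of local maxima of a linear function on the robot.
- No finite capacity is enough for all tasks if the boundary contains a segment or a *crescent*, that is, a concave arc opposite a more sharply curved convex arc. Apart from one borderline case, these are the only obstructions.

Thus a square may have to carry a hundred small objects together, whereas a disk never has to carry three. The upper bounds follow from a reduction property in which the capacity may be far smaller than the number of contacts. The difficulty is that the touched objects can cage the robot and hide one another from it.

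Moving several objects at once has been studied as a way to save time [9], [10]. The closest question about feasibility is the number of hands needed to take an assembly apart [11], [12]. There the hands have no shape and each moves an arbitrary subassembly. Here the answer is governed by the shape of the robot.

Section II states the problem. Section III proves the reduction property, and Section IV derives the bounds on capacity. Section V treats three dimensions and rotations, and Section VI concludes.

## II. Problem formulation

### A. Configuration space

A *body* is a compact semi-algebraic set homeomorphic to a closed disk. A *scene* consists of a robot $R$ and objects $O_1,\dots,O_n$, all bodies, together with a closed semi-algebraic set of obstacles. A configuration $q=(r,o_1,\dots,o_n)$ lists the translations of the bodies.

Two bodies *overlap* if their interiors meet, and *touch* if they meet without overlapping. A body is the closure of its interior, so touching bodies can be made to overlap by an arbitrarily small translation. Let $Z_i$ be the closed semi-algebraic set of relative positions $z_i=r-o_i$ at which the robot does not overlap $O_i$. Contact occurs exactly on $\partial Z_i$.

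Let $\mathcal W$ be the open set of configurations in which the objects are pairwise disjoint and no body meets an obstacle. Put
$$\mathcal C_{\rm free}=\{q\in\mathcal W:\ z_i\in Z_i\text{ for all }i\}.$$
We write $T(q)$ for the set of objects touched by the robot, and call $q\in\mathcal C_{\rm free}$ *clear* if $T(q)=\emptyset$.

Unlike [5], we exclude contacts that do not involve the robot. If they are allowed, tightly interlocked jigsaw pieces can only move together, whatever the shape of the robot.

We use three standard facts [13]. Semi-algebraic sets are locally path connected. Their boundaries have dimension smaller than that of the ambient space. Finitely many of them admit a common finite stratification into analytic manifolds. In particular, all but finitely many boundary points of a body are *regular*, meaning that the boundary is an analytic arc near them.

### B. Contact paths and manipulation paths

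A *move* is a continuous path in $\mathcal C_{\rm free}$ along which a fixed set of touched objects, the *load*, moves rigidly with the robot. All other objects stay at rest, even if touched. The move is a *transit* if the load is empty and a *transfer* otherwise.

An *$m$-path* is a finite sequence of moves, each with a load of at most $m$ objects. Moves are reversible, so being joined by an $m$-path is an equivalence relation. We denote it by $\sim$.

A *contact path* is a continuous path in $\mathcal C_{\rm free}$ along which each object is at rest on every time interval in which it is not touched. Touched objects may slide independently of one another. Every $m$-path is a contact path.

### C. Loose and tight contacts

*Loose contact:* A point $z\in\partial Z_i$ is *loose* if there are a vector $v$ and $\rho>0$ such that
$$z'+tv\in\operatorname{int}Z_i\quad\text{whenever } z'\in Z_i,\ |z'-z|<\rho,\ 0<t<\rho .$$
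Otherwise the contact is *tight*, and we say that the object *grips* the robot.

Contacts near a loose one are loose. Moreover, two points of $\operatorname{int}Z_i$ close enough to a loose $z$ can be joined in $\operatorname{int}Z_i$ within any prescribed neighborhood of $z$. To see this, fix a small $t$ and push both points along $v$ into a disk about $z+tv$ that lies in $\operatorname{int}Z_i$.

Part (b) of the next lemma is the illumination condition of convex geometry [14].

**Lemma 1.** *A contact with $O_i$ is loose in each of the following cases.*

*(a) $R$ and $O_i$ are convex.*

*(b) $R$ is convex or has a $C^1$ boundary near the contact points, and some $v$ satisfies $v\cdot\nu<0$ for every outer normal $\nu$ of $R$ at every contact point.*

*Proof.* (a) The set $Z_i$ is the complement of the interior of the convex set $D=O_i-R$. Choose $v$ with $z-v\in\operatorname{int}D$. For $z'$ near $z$ we also have $z'-v\in\operatorname{int}D$. Hence $z'+tv\in D$ would force $z'\in\operatorname{int}D$.

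(b) Each contact point has a neighborhood in which $a\in R$ implies $a+tv\in\operatorname{int}R$, uniformly for small $t>0$. If the contact were tight, there would be $z^k\to z$ in $Z_i$, $t_k\to0^+$ and $a_k\in R$ with $a_k+t_kv+z^k\in O_i$. A subsequence of $(a_k)$ tends to a contact point. Along it, $O_i$ eventually meets the interior of $R+z^k$, a contradiction. ∎

### D. The capacity problem

A *task* is a scene with two clear configurations. It is *solvable with capacity $m$* if an $m$-path joins them. Clear endpoints are necessary for a meaningful question: a disk ringed by many small touching disks cannot move at all without carrying nearly half of them.

*Capacity Problem.* Given $R$, find the least $m^*(R)\in\{1,2,\dots,\infty\}$ such that every task solvable by $R$ with some capacity is solvable with capacity $m^*(R)$.

Let $\beta(R)$ be the supremum, over all nonzero linear functions, of the number of their local maxima on $R$, strict or not. It is a planar relative of Kuiper's superbridge number [15]. It equals 1 for a strictly convex robot and $k$ for a row of $k$ overlapping equal disks. It is infinite if $\partial R$ contains a segment.

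## III. Controllability with bounded capacity

In this section $\mathcal W$ may be any open set of configurations in which the objects are pairwise disjoint. We assume throughout that $m\ge\min(n,\beta(R))$.

### A. Controllability definitions

*Mobility:* An object $O_i$ is *mobile* at a clear configuration $q$ if $q$ has a neighborhood in which any two configurations differing only in $o_i$ are equivalent. Let $M(q)$ be the set of mobile objects.

*Stable equivalence:* For clear $q$ and $q'$, write $q\approx q'$ if $q+\delta\sim q'+\delta$ for every sufficiently small $\delta\in(\mathbb R^2)^{n+1}$. This is an equivalence relation, and it implies $q\sim q'$.

We will use three properties.

- **(P1)** If $q'$ is close enough to $q$, then $M(q)\subseteq M(q')$.
- **(P2)** If $q\approx q'$, then $M(q)=M(q')$.
- **(P3)** If $q'$ is close enough to $q$ and differs from it only in the positions of the robot and of objects in $M(q)$, then $q\approx q'$.

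The first two follow from the definitions. For the third, pass from $q+\delta$ to $q'+\delta$ one body at a time, inside a small product of disks about $q$.

### B. Objects sharing a contact curve

We begin with objects that all block the robot along the same curve.

**Lemma 2.** *Let $q^*\in\mathcal C_{\rm free}$ and $N=T(q^*)\ne\emptyset$. Suppose that, near $r^*$, the sets $o_j^*+Z_j$ with $j\in N$ all coincide with the same closed side of an analytic arc $\Gamma$. Then $N\subseteq M(q)$ for every clear $q$ close enough to $q^*$.*

*Proof.* Choose coordinates in which $r^*=0$ and the common side is $\{\phi\ge0\}$, where
$$\phi(x,y)=f(x)-y,\qquad f(0)=f'(0)=0 .$$
Put $d_j=o_j-o_j^*$. Near $q^*$ the only constraints are $\phi(r-d_j)\ge0$ for $j\in N$, with equality at contact.

Fix a small $h>0$. For $\varepsilon\ll h$ let
$$B_\varepsilon=\{|x|<\varepsilon,\ -h\le y<\varepsilon\}.$$
When all $|d_j|<\varepsilon$, the robot can transit between any two admissible points of $B_\varepsilon$ by way of the floor $y=-h$. It suffices to prove the following claim, since it makes all clear configurations near $q^*$ that agree on the objects outside $N$ equivalent.

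*Claim.* For every small $\varepsilon$ there is $\rho>0$ such that, if all $|d_j|<\rho$, an $m$-path brings all $d_j$ to zero while keeping $r\in B_\varepsilon$ and $|d_j|<\varepsilon$.

*Flat case: $f\equiv0$.* Let $p$ be a point at which $O_j$ touches $R$ in $q^*$. For $a\in R$ near $p$, the robot placed at $p-a$ meets $O_j$, so $p-a$ has nonnegative height. Thus $p$ is a local maximum of the height on $R$. The objects are disjoint, so $|N|\le\min(n,\beta(R))\le m$.

The robot rises along $x=0$, adding each object to its load on meeting it, until it touches all of $N$. It cancels the horizontal components of the $d_j$ by carrying the objects sideways one at a time. It then cancels their common vertical component by carrying them together.

*Curved case: $f\not\equiv0$.* We use capacity 1 and induct on $|N|$, the empty case being trivial. Choose $p=(x_1,f(x_1))$ with $|p|<\varepsilon/2$ and $f'(x_1)\ne0$. The vectors $\nabla\phi(p)$ and $\nabla\phi(0)$ are independent, so some $w$ satisfies
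$$\nabla\phi(p)\cdot w>0>\nabla\phi(0)\cdot w .$$
Shorten $w$ until $|w|<\varepsilon/2$, $\phi(-w)>0$, and $\nabla\phi\cdot w>0$ on the segment $[p,p+w]$. Then $\phi(p+w)>0$. There is also $\varepsilon'<\varepsilon$ such that $\phi(r-w)>0$ on $B_{\varepsilon'}$. For sufficiently small $\rho$ the robot proceeds as follows.

1. It rises along $x=x_1$ until it first touches an object $O_j$. This happens within $O(\rho)$ of $p$.
2. It carries $O_j$ by $w$. Every other constraint value $\phi(r-d_l)$ increases during this move.
3. It carries $O_j$ a further distance less than $\rho$ to make $d_j=w$. This is allowed because $\phi(p+w)>0$.
4. Now $O_j$ cannot be touched from $B_{\varepsilon'}$. Working there, the robot brings all the other $d_l$ to zero, by induction.
5. It transits to $p+w$, where it touches $O_j$, and carries $O_j$ by $-w$. ∎

### C. Mobility of all touched objects

Near a general contact configuration, the robot may be confined to a tiny cell bounded by only a few of the objects. We show that it can nevertheless reach all of them. The argument is in the spirit of the orbit theorem [16], with the number of mobile objects in place of the dimension of an orbit.

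**Lemma 3.** *Every $q^*\in\mathcal C_{\rm free}$ has a neighborhood in which $T(q^*)\subseteq M(q)$ for every clear $q$.*

*Proof.* Put $T=T(q^*)$ and $M_T(q)=M(q)\cap T$. Measure the distance between configurations by the largest displacement of a body. Let $U_0\subset\mathcal W$ be an open ball about $q^*$ in which the robot meets no object outside $T$. We construct concentric balls $U_0\supset U_1\supset\dots\supset U_{|T|}$ such that $|M_T(q)|\ge k$ for every clear $q\in U_k$.

Suppose that $U_k$ has been found, with $k<|T|$ and radius $2\varepsilon$. For each $i\in T$ choose $v_i$ with $|v_i|<\varepsilon$ and $z_i^*+v_i\notin Z_i$. Give $U_{k+1}$ a radius at most $\varepsilon$, so small that $z_i+v_i\notin Z_i$ throughout it. Assume for contradiction that $S=M_T(q)$ has exactly $k$ elements for some clear $q\in U_{k+1}$.

Consider the set
$$\Gamma=\bigcup_{j\in T\setminus S}(o_j+\partial Z_j),$$
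which does not contain $r$. By stratification, outside a finite subset $E$ the set $\Gamma$ is locally an analytic arc, and each member of the union is locally either that arc or empty. Pick $i\in T\setminus S$. Perturb $v_i$ to a vector $v$ such that $|v|<\varepsilon$, $z_i+v\notin Z_i$, and the segment $[r,r+v]$ avoids $E$.

Let $q(t)$, $0\le t\le1$, be obtained from $q$ by translating the robot and the objects of $S$ by $tv$. This is only an auxiliary path, since those objects are not touched. It lies in $U_k$. It is clear until the first time $\tau$ at which $r+tv\in\Gamma$.

Lemma 2 applies at $q(\tau)$. Indeed, the side of the arc from which the robot arrives is admissible for every touched object. The other side is forbidden by each of them, because every point of $\partial Z_j$ is a limit of points outside $Z_j$. Therefore
$$M_T(q(t))\not\subseteq S\quad\text{for $t$ slightly less than $\tau$.}\tag{1}$$

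Now let $I=\{t\in[0,\tau):q(t)\approx q\}$. This set contains $0$ and is open in $[0,\tau)$ by (P2) and (P3). Suppose that $t<\tau$ is a limit of points $t'\in I$. By (P1) and (P2), $M_T(q(t))\subseteq S$. Equality holds because $q(t)\in U_k$. Then (P3) gives $q(t)\approx q(t')$ for $t'$ near $t$, so $t\in I$.

Hence $I=[0,\tau)$. By (P2), $M_T(q(t))=S$ on this interval, contradicting (1). ∎

### D. The reduction property

Tight contacts are handled by keeping hold of the gripping objects while the others are rearranged.

**Lemma 4.** *Let $q^*\in\mathcal C_{\rm free}$ and $T=T(q^*)$, and let $H\subseteq T$ consist of the objects in tight contact. Suppose that $m\ge\min(n,\beta(R)+|H|)$. Then $q^*$ has an open neighborhood $U$ with the following property. If $q,q'\in U\cap\mathcal C_{\rm free}$ agree on the objects outside $T$, and $T(q),T(q')\subseteq H$, then $q\sim q'$.*

*Proof.* Use as coordinates $r$, the $z_i$ with $i\in T$, and the $o_j$ with $j\notin T$.

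For each $K\subseteq H$, delete the objects of $K$ from the scene. Apply Lemma 3 to what remains, with capacity $\min(n-|K|,\beta(R))$ and with $\mathcal W$ replaced by a small ball about the projection of $q^*$. A path in that ball can be executed in the full scene while holding the objects of $K$ at any contacts close to those of $q^*$. The total load is at most $m$.

By (P3), there is therefore a neighborhood $V\subset\mathcal W$ of $q^*$, in which the robot meets no object outside $T$, with the following property.

(∗) If $q\in V\cap\mathcal C_{\rm free}$ and $T(q)\subseteq H$, then sufficiently small changes of $r$ and of the $z_i$ with $i\in T\setminus T(q)$ preserve the equivalence class of $q$.

If $U$ is small enough, $q$ and $q'$ are joined in $V$ by a path $q(t)$ that changes one coordinate at a time, keeps $z_i\in Z_i$ for $i\in H$, and keeps $z_i\in\operatorname{int}Z_i$ for $i\in T\setminus H$. This uses the local connectedness statements of Section II. We show that the class of $q(t)$ is locally constant on each piece of this path.

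Property (∗) gives this unless the varying coordinate is $z_i$ with $i\in K=T(q(t))$. In that case let $t'$ be close to $t$. First carry $K$ by $z_i(t)-z_i(t')$, which puts $O_i$ in its new position. Then release $O_i$ and carry $K\setminus\{i\}$, making the position of the robot relative to $O_i$ follow $z_i(s)$ as $s$ runs from $t$ to $t'$. Both moves are short enough to meet nothing else, and they end at $q(t')$. ∎

These local statements combine into the following result.

**Theorem 1.** *Suppose that a contact path joins two clear configurations and has at most $g$ tight contacts at any time. Then its endpoints are joined by an $m$-path with*
$$m=\min\bigl(n,\ \beta(R)+g\bigr),$$
*inside any prescribed open neighborhood of the contact path.*

*Proof.* Intersect $\mathcal W$ with the prescribed neighborhood. Cover the contact path $q(t)$ by neighborhoods from Lemma 4, centered on the path. Shrink each so that it lies in $\mathcal W$, only objects of its set $T$ are touched in it, and only objects of its set $H$ are touched tightly.

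By compactness there are times $t_0<\dots<t_l$ such that $q([t_{k-1},t_k])$ lies in one such neighborhood $U_k$, with sets $H_k\subseteq T_k$. The objects outside $T_k$ are at rest on this interval.

For $0<k<l$, obtain $\tilde q_k\in U_k\cap U_{k+1}$ from $q(t_k)$ by moving each loosely touched object slightly off the robot. The displaced objects belong to $T_k\cap T_{k+1}$, and those still touched belong to $H_k\cap H_{k+1}$. Let $\tilde q_0$ and $\tilde q_l$ be the two endpoints. Lemma 4 gives $\tilde q_{k-1}\sim\tilde q_k$ for every $k$. ∎

## IV. Determining the capacity

The lower bounds use small obstacles that keep each body near its initial position, as in a form-closure grasp [17].

Given a body, choose finitely many regular boundary points $p_i$ whose outer unit normals $\nu_i$ satisfy $\max_i v\cdot\nu_i\ge c|v|$ for all $v$, with $c>0$. Such points exist outside any given finite set. Indeed, a generic line of direction $v$ through the interior leaves the body transversally at a regular point, and the circle of directions is compact.

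For small $\lambda$, put a tiny polygonal obstacle, a *peg*, around each point $p_i+\lambda\nu_i$. Every translation of length $2\lambda/c$ makes the body hit a peg. The body is thus confined as closely as we wish. It still moves freely in some disk of translations, whose radius we call its *play*.

Below, $x(\cdot)$ and $y(\cdot)$ denote the coordinates of a vector.

### A. Loose contacts

Suppose that the height has $k$ local maxima on $R$. On each, place a small regular hexagon $O_j$ whose horizontal bottom edge is centered at that point. Peg the robot away from the hexagons, and peg each hexagon on its other five edges. For the displacements that remain possible, the constraints between robot and objects are
$$y(r)\le y(o_j),\qquad j=1,\dots,k,$$
with equality at contact. All these contacts are loose.

The task starts at $r=(0,-\varepsilon)$, $o_j=0$, and asks to raise every body by a small $\varepsilon$. One transfer of all $k$ objects, between two transits, solves it. In any transfer with a smaller load, each carried object has $y(o_j)=y(r)$, which is at most the value for an object at rest. So $\max_j y(o_j)$ never changes, and the task is not solvable with capacity less than $k$.

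Together with the case $g=0$ of Theorem 1, this proves the following.

**Theorem 2.** *A solvable task in which no tight contact is reachable is solvable with capacity $\beta(R)$. For every integer $1\le k\le\beta(R)$, some such task, with $k$ arbitrarily small convex polygonal objects, requires capacity exactly $k$.*

If $\partial R$ is $C^1$, Lemma 1(b) shows that sufficiently small objects have only loose contacts. For such objects $\beta(R)$ is therefore the exact threshold. If $\partial R$ contains a segment, every increase of capacity makes new tasks solvable.

### B. Strictly convex robots

The upper bound rests on a planar fact. *The contact points of two objects cannot alternate along $\partial R$.* Otherwise the two disjoint objects would contain paths with alternating endpoints in the exterior of $R$. That exterior, with $\partial R$ and the point at infinity, is a closed disk, so the paths would meet.

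**Theorem 3.** *If $R$ is strictly convex, then $m^*(R)=2$. If the objects are also convex, every solvable task is solvable with capacity 1.*

*Proof.* Since $\beta(R)=1$, the second statement follows from Lemma 1(a) and Theorem 1.

The contact sets of any two objects are disjoint, compact and nonalternating, so they lie in disjoint closed arcs of $\partial R$. By strict convexity, the outer normals along these arcs form disjoint closed arcs of the unit circle. One of these has length less than $\pi$, and by Lemma 1(b) the corresponding contact is loose. Thus at most one contact is tight at any time. Theorem 1 gives $m^*(R)\le2$.

For the lower bound, choose axes so that the top point of $R$ is regular. It then differs from the leftmost and rightmost points $p_-$ and $p_+$. Let $O_1$ consist of two small rectangles, whose vertical faces touch $R$ at $p_\pm$, joined by a band that passes below $R$ without touching it. Let $O_2$ be a small hexagon resting on the top point.

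Peg the robot, and take $\sigma>0$ with $3\sigma$ less than its play. Trim the rectangles so that their faces end at distance $\sigma$ below $p_\pm$. Then peg both objects to displacements less than $\sigma/2$. The configuration $r=(0,-2\sigma)$, $o_1=o_2=0$ is clear by strict convexity. The task is to shift this whole configuration slightly to the right.

With capacity 2 the robot rises to $r=0$, carries both objects to the right, and descends. On the other hand, whenever it touches $O_2$ we have $y(r)=y(o_2)>y(o_1)-\sigma$. It is then between the two faces, so $x(r)=x(o_1)$. Carrying $O_2$ alone therefore cannot change $x(o_2)$, and capacity 1 fails. ∎

### C. Arbitrary robots

Let $\kappa$ be the curvature of $\partial R$, positive on convex arcs. Two regular points $p,p'$ form an *opposite pair* if their outer normals are opposite. The pair is a *crescent* if
$$\kappa(p)<0<\kappa(p)+\kappa(p').$$

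Take axes in which the normal at $p'$ points up. Near the two points, $R$ has the forms
$$p+\{y\ge c(x)\}\qquad\text{and}\qquad p'+\{y\le a(x)\},\tag{2}$$
where $a$ and $c$ vanish to first order at $0$, $c''(0)=\kappa(p)$ and $a''(0)=-\kappa(p')$. The curvature sum governs whether a clamp touching both points can slide. This is a second-order mobility effect of the kind studied in [18].

**Lemma 5.** *If $R$ has a crescent, then $m^*(R)=\infty$.*

*Proof.* Restrict the arcs in (2) so that $c''<0$ and $\sup a''<\inf c''$. Fix $k\ge3$ and choose $k$ distinct slopes near zero. They determine opposite pairs $(p_j,p'_j)$, in the same left-to-right order on both arcs. The boundary runs through these two arcs in opposite horizontal directions, so no two pairs alternate. Let $c_j$ and $a_j$ be the functions $c$ and $a$ recentered at $p_j$ and $p'_j$.

*The clamps.* Place a thin upward triangle with its apex at each $p_j$, and a short vertical segment above each $p'_j$. Since the pairs do not alternate, each triangle can be joined to the top of its segment by a rectilinear band, with the bands disjoint from one another and from $R$. Give each band both horizontal and vertical stretches.

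Peg the robot, and bound the vertical motion of each band by pegs above and below it. Choose these pegs close enough that the local descriptions of the arcs remain valid. Take $\sigma>0$ much smaller than the resulting plays.

We now widen the vertical segment into a jaw. Define $\xi(u)$ by $a_j'(\xi(u))=c_j'(u)$, so that $\xi(0)=0$ and $0<\xi'<1$. The curve
$$b(u)=\bigl(\xi(u)-u,\ a_j(\xi(u))-c_j(u)\bigr),\qquad |u|\le\sigma,$$
is a semi-algebraic graph. The upper jaw is the region from $p'_j+b$ vertically up to the band. The triangle, band and upper jaw form the object $O_j$.

Let $(s,t)=o_j-r$. The triangle imposes $t\le c_j(s)$. The point $b(u)$ of the upper jaw imposes
$$t\ge G(u,s):=a_j(\xi(u)-u+s)-a_j(\xi(u))+c_j(u).$$
As a function of $s$, the difference $G(u,s)-c_j(s)$ is strictly concave and vanishes to first order at $s=u$. It is therefore negative for $s\ne u$. The admissible relative positions are
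$$\max_{|u|\le\sigma}G(u,s)\le t\le c_j(s).$$
For $|s|\le\sigma$ this forces $t=c_j(s)$. For $|s|>\sigma$ it leaves an interval of positive length.

Finally, add pegs beside the vertical stretches to enforce $|x(o_j)|<\eta$. Choose $\eta<\sigma$ so small that the ranges of the $c_j'$ on $[-\eta,\eta]$ are pairwise disjoint.

*The task.* The configurations
$$r=(x,0),\qquad o_j=(0,c_j(-x)),\qquad -2\sigma\le x\le2\sigma,$$
form a contact path. Raising the robot slightly at both ends makes the endpoints clear. By Theorem 1, the resulting task is solvable with capacity $n=k$.

Every solution passes through a configuration with $x(r)=0$. There each clamp at rest confines the robot to a curve, and these curves have pairwise different slopes. Two clamps at rest therefore immobilize the robot. With capacity $k-2$ such a configuration cannot be left, and by reversibility it cannot be reached. Hence $m^*(R)\ge k-1$ for every $k$. ∎

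**Lemma 6.** *Suppose that $\partial R$ has no segment and no crescent, and that only finitely many opposite pairs have curvature sum zero. Then $m^*(R)<\infty$.*

*Proof.* Cut $\partial R$ at its nonregular points, at the zeros of $\kappa$, at the points with an axis-parallel normal, and at the points of the opposite pairs with curvature sum zero. By semi-algebraicity this gives a finite number $b$ of cut points and $b$ open arcs. On each arc the normal turns strictly monotonically, through at most $\pi/2$. Hence $\beta(R)\le2b$.

Consider a configuration on a manipulation path with a clear start. No $z_i$ is isolated in $Z_i$, since it is joined within $Z_i$ to an interior point. At most $b$ objects touch a cut point. Let $O_i$ be in tight contact without touching one, and let $D$ be the convex hull of the outer unit normals at its contact points.

If $0\notin D$, Lemma 1(b) makes the contact loose. If $0\in\operatorname{int}D$, every small nonzero translation causes overlap, and $z_i$ is isolated. Thus $0\in\partial D$. A supporting line of $D$ at $0$ then contains two opposite contact normals, so $O_i$ touches an opposite pair $p,p'$.

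By (2), a small displacement $(s,t)$ of $O_i$ must satisfy $a(s)\le t\le c(s)$. As $z_i$ is not isolated, $\kappa(p)+\kappa(p')\ge0$. The sum is nonzero by the choice of cut points. Since there is no crescent, both curvatures are positive.

So $p$ and $p'$ lie on two distinct convex arcs. The normal turns in the same sense along both. Two different opposite pairs on these arcs would alternate along $\partial R$, so each pair of arcs accounts for at most one such object.

There are therefore at most $b+\binom b2$ tight contacts at any time. Theorem 1 gives $m^*(R)\le3b+\binom b2$. ∎

Suppose that there is no segment but infinitely many opposite pairs have curvature sum zero. By semi-algebraicity, a concave arc and a convex arc then have equal radii of curvature over an interval of opposite normals. One is consequently a translate of the other. Combining Theorem 2 with Lemmas 5 and 6, we obtain the following classification.

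**Theorem 4.** *If $\partial R$ contains a segment or a crescent, then $m^*(R)=\infty$. If it contains neither, and no concave arc of $\partial R$ is a translate of a convex arc, then $m^*(R)<\infty$.*

For example, $m^*$ is infinite for every polygon and finite for every body that is a finite union of disks.

## V. Generality of the approach

The assumptions of Section II on contacts and on the endpoints of tasks remain in force.

### A. Translation in space

Let the bodies be semi-algebraic topological balls in $\mathbb R^3$. Lemmas 1–4 and Theorem 1 hold with the same proofs. In Lemma 2 the variable $x$ has two components. In Lemma 3 the set $\Gamma$ is a surface and $E$ has dimension at most one, so a generic segment still avoids $E$. What is lost is the restriction on alternating contacts.

**Theorem 5.** *For a strictly convex robot translating in space among convex objects, every solvable task is solvable with capacity 1. For a ball among arbitrary objects, no finite capacity solves every solvable task.*

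*Proof.* The first statement follows from Lemma 1(a) and Theorem 1.

For the second, take the unit ball and $k$ distinct unit vectors $\nu_j$ in the $xy$-plane, close to the positive $y$-axis. Give $O_j$ two flat rectangular jaws tangent to the ball at $\pm\nu_j$. The faces have a fixed length along the third axis and half-width $\sigma$ in the $xy$-plane. In space, the pairs of jaws can be joined by disjoint bands.

Peg the bodies as in Lemma 5, with $\sigma$ much smaller than their plays, and then enforce $|x(o_j)|<\sigma/4$. Move the robot along the $x$-axis from $-2\sigma$ to $2\sigma$, while each clamp moves along the $y$-axis to keep its lower jaw in contact. At both ends the ball has passed the faces, so raising it slightly gives clear configurations. By Theorem 1 this task is solvable.

While $|x(r)|<\sigma/2$, the ball lies between every pair of faces, so $z_j\cdot\nu_j=0$ for all $j$. Two clamps at rest then allow motion only along the third axis. Changing $x(r)$ requires a load of at least $k-1$. ∎

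### B. Rotation

Now let the robot and its load move by arbitrary rigid motions of $\mathbb R^d$, where $d=2$ or $3$. Put $z_i=o_i^{-1}r\in SE(d)$. In the definition of a loose contact, read $z'+tv$ as the pose $z'$ followed by the translation $tv$.

**Theorem 6.** *For a robot that translates and rotates, Theorem 1 holds with $\beta(R)$ replaced by 1. In particular, capacity 1 solves every solvable task if the robot and the objects are convex. In the plane, capacity 2 does so for arbitrary objects if the robot is convex and has no two parallel edges.*

*Proof.* In Section III, replace the addition of a displacement by left multiplication, and take segments in an analytic semi-algebraic chart of $SE(d)$. The set $E$ of Lemma 3 has codimension at least two. Properties (P1)–(P3) and the deductions of Lemmas 3 and 4 and Theorem 1 do not use commutativity. It remains to prove Lemma 2 with capacity 1.

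The constraints are now $\phi(d_j^{-1}r)\ge0$, where $d_j=o_j(o_j^*)^{-1}$. For small displacements their left sides still decrease with the chart coordinate $y$, so transit by way of the floor remains possible. For $p\in\Gamma$, replace $\nabla\phi(p)$ by the linear form
$$\omega_p(\xi)=\frac{d}{dt}\,\phi(e^{t\xi}p)\Big|_{t=0},\qquad \xi\in\mathfrak{se}(d).$$
Suppose that $\omega_p$ and $\omega_{r^*}$ are independent for points $p$ arbitrarily close to $r^*$. Then the five steps of the curved case apply with $w=e^{\xi}$, where $\xi$ is small and $\omega_p(\xi)>0>\omega_{r^*}(\xi)$.

Otherwise, the right-invariant vector fields from the hyperplane $\mathfrak h=\ker\omega_{r^*}$ are all tangent to $\Gamma$ near $r^*$. So are their brackets, and $\mathfrak h$ is a subalgebra. We rule this out.

- For $d=3$, the subalgebra $\mathfrak h\cap\mathfrak{so}(3)$ has dimension at least two and hence equals $\mathfrak{so}(3)$. Since $\mathfrak h$ also contains a nonzero translation, it is all of $\mathfrak{se}(3)$. This is impossible.
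- For $d=2$, a nonzero translation and any element with a rotational part generate $\mathfrak{se}(2)$. Thus $\mathfrak h$ consists of the translations. All small translations of the robot then stay in $\Gamma$, although some of them must cause overlap. This is also impossible.

This proves the first statement. Lemma 1(a) and the convex case of Lemma 1(b) remain valid, since the interior conditions in their proofs persist under small rotations. The second statement follows.

For the third, repeat the upper bound argument of Theorem 3. The two arcs of normals can now meet, but only in normals of edges. If both had length at least $\pi$, they would be complementary half-circles, and $R$ would have two parallel edges. So at most one contact is tight. ∎

A triangular robot thus has no finite bound on its useful capacity when it only translates, and a bound of two when it can also turn.

## VI. Conclusion

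We have studied how many objects a robot must be able to carry at once, when the objects touch only the robot and tasks start and end without contact. For a translating robot, a need for several objects has two sources: multiple local maxima of the robot in one direction, and objects that grip it. The reduction property of Theorem 1 shows that there are no others. For a strictly convex robot in the plane, the two contributions add up to exactly two.

The classification remains open for robots without segments or crescents that have a concave arc equal to a translate of a convex one. Our proofs also give no bound on the number of extra regrasps caused by a smaller capacity.
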